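# Annotation Domains Have Exactly One Black-Box Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotated RDFS attaches values from a semiring, such as periods, truth degrees or provenance formulas, to triples. Data with several kinds of annotation calls for a generic way of combining such domains. We require only that the combination be an annotation domain generated by copies of its components. We prove that exactly one such construction can be implemented by an algorithm that uses the operations and comparisons of the components as black boxes. Its order is that of the box product of lattice theory, and it is commutative and associative. On computable domains, uniqueness persists if the algorithm may read the programs of the components. It also persists if the construction commutes with homomorphisms and merely preserves decidability. Hence the coproduct, and every construction defined from it by finitely many Horn postulates, is undecidable for some pair of computable domains. Finally, we classify ground RDFS reasoning with an unbounded number of dimensions drawn from a fixed finite set of finite domains.

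## 1 Introduction

Statements on the Web hold at certain times, to certain degrees and according to certain sources. The framework of Zimmermann, Lopes, Polleres and Straccia [1] treats these cases uniformly. A triple carries a value from an *annotation domain*, and the RDFS rules propagate values with the two operations of that domain. To support a new kind of annotation, one supplies a module for these operations.

A triple often carries several kinds of annotation at once. The principal new contribution of [1] is a construction of compound domains, intended to let a reasoner handle any combination using only the modules of the components. That construction is asymmetric, and its normalisation procedure needs the first conjunction to be a lattice meet. Its authors leave arbitrary pairs of domains open. They also warn that combining more than two domains may be expensive and may depend on their order.

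In this paper we determine all generic solutions of the combination problem. There is only one. Our contributions are the following:

1. We show that the box product, known for lattices, combines any number of annotation domains, commutatively and associatively, using only their modules (Proposition 3.2).
2. We prove that no other construction of a domain generated by copies of the components can be implemented from the modules alone. On computable domains, weaker computability assumptions suffice (Theorem 4.1). This is the main result. It assumes neither symmetry, nor associativity, nor any intended meaning of compound annotations.
3. We deduce that no finite list of Horn postulates defines a combination that is decidable for all pairs of computable domains (Corollary 4.4).
4. For every finite set of finite domains, we show that ground reasoning with arbitrarily many dimensions is in P or is complete for NP, coNP or $\Pi_2^p$, and we say which (Theorem 5.1).

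Section 2 recalls annotated RDFS. Section 3 formalises the problem and presents the box product. Section 4 treats uniqueness and Section 5 complexity. Section 6 comments on implementation. The longer proofs are in Appendix A.

### Related Work

Annotated RDF originates with Udrea et al. [2]. Straccia et al. [3] based it on residuated lattices and combined domains pointwise. Buneman and Kostylev [4] introduced the semirings used here, in line with the provenance semirings of Green et al. [5]. After [1], Kostylev and Buneman [6] studied dependent annotations for relational algebra, and Buneman and Vansummeren [7] posed further problems on multiple annotations. We know of no earlier theorem that determines all generic combinations.

The order that we arrive at is not new. For two bounded lattices it is the box product of Grätzer and Wehrung [8], with precursors due to Raney [9] and Wille [10]. For two lattices, our Lemma 3.1 is formula (4.2) of [8]. That paper also shows that the box product equals the semilattice tensor product when one factor is distributive, that the two differ in general, and that the box product is the smallest "capped sub-tensor product". Tensoring with a semilattice preserves embeddings exactly when the semilattice is distributive [11]. Myers [12] shows that a "tight" product of finite semilattices always preserves them, and Buffenoir [13] studies related products.

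These works concern structures without multiplication. Every semilattice embeds in a distributive one, which makes uniqueness arguments for semilattices short. The usual embedding does not extend a given multiplication, and our main technical step, Lemma 4.3, gets around this obstacle.

We also use two known techniques: the finite embeddability argument of Blok and van Alten [14], and Mazur's argument that a function preserving computable sequences is continuous along them [15].

## 2 Preliminaries – Annotated RDFS

### 2.1 Annotation domains

An *annotation domain*, or *domain*, is a commutative semiring $D=\langle L,\oplus,\otimes,\bot,\top\rangle$ with $u\oplus u=u$ and $u\oplus\top=\top$ for all $u$. We assume $\bot\ne\top$, identify $D$ with $L$, and write $uv$ for $u\otimes v$. The order is given by $u\preceq v$ iff $u\oplus v=v$. Both operations are monotone, $\oplus$ is the join, and $uv\preceq u$. If $\otimes$ is idempotent, then $D$ is a distributive lattice with meet $\otimes$.

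*Homomorphisms* preserve both operations and both constants. An *embedding* is an injective homomorphism. It preserves and reflects the order.

If $D$ has $h$ elements, then $u^h=u^{h+1}$ for all $u$, and we call $u^h$ the *idempotent power* of $u$. In a finite domain we write $(z:u)$ for the largest $v$ with $uv\preceq z$. Note that $z\preceq(z:u)$.

**Example 2.1.** Let $V$ be a join-semilattice with least element $\bot$. Add a new greatest element $\top$ as the multiplicative unit, and let any two elements of $V$ have product $\bot$. This gives a domain $V^+$. The Boolean domain is $\mathbf 2=\{\bot\}^+$, and three-valued Łukasiewicz logic is $T=\{\bot,\varepsilon\}^+$. In any domain, an element $u\neq\bot$ with $u^2=\bot$ generates a copy of $T$.

### 2.2 Deductive system

A ground annotated graph $G$ is a finite set of expressions $\tau:\lambda$, where $\tau$ is a triple without blank nodes and $\lambda\in D$. A *derivation* of $\tau$ is a proof tree in the $\rho$df rules [16] whose leaves are members of $G$. Its *value* is the product of the annotations of its leaves. We write $G\vdash\tau:\lambda$ if $\lambda$ is below the sum of the values of finitely many derivations of $\tau$. By distributivity, this describes the deductive system of [1].

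We need little about the rules. Each has at most three premises, and the classical closure of a graph is computable in polynomial time. On a graph of subclass ($\mathsf{sc}$) triples, only transitivity applies.

## 3 Combining annotation domains

### 3.1 Earlier approaches and their limits

The pointwise product of domains loses the connection between the coordinates of an annotation [1]. The remedy proposed in [1] uses finite sets $A\subseteq D_1\times D_2$, identified when they induce the same function

$$\overline A(z)=\bigoplus\Big\{\bigotimes_{\langle x,y\rangle\in J}y\ \Big|\ J\subseteq A,\ z\preceq\bigoplus_{\langle x,y\rangle\in J}x\Big\}.$$

Sums are unions and products are formed pair by pair, each followed by normalisation. The result need not be a semiring.

**Example 3.1.** Combine time with fuzzy degrees under the product t-norm. Let $I$ and $J$ be disjoint intervals, and consider

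$$
\begin{array}{l}
(\mathtt{ann},\mathsf{type},\mathtt{Contractor}):\{\langle I,1\rangle\}\\
(\mathtt{ann},\mathsf{type},\mathtt{Contractor}):\{\langle J,1\rangle\}\\
(\mathtt{Contractor},\mathsf{sc},\mathtt{Staff}):\{\langle\top,0.5\rangle\}.
\end{array}
$$

If we add the first two annotations and then apply the subclass rule, Ann belongs to $\mathtt{Staff}$ during $I\cup J$ to degree $0.5$. If we apply the rule first and then add, the degree is $0.25$. So distributivity fails.

Extending the normalisation procedure of [1] would therefore not solve the general problem. We must first decide which sets of tuples are equivalent.

### 3.2 Combination rules

Fix $k\ge2$ and write $\mathbf D=(D_1,\dots,D_k)$. A *tuple* is an element of $D_1\times\dots\times D_k$.

**Definition 3.1 (Combination rule).** A *combination rule* $F$ assigns to every $\mathbf D$ a domain $F(\mathbf D)$ and embeddings $\iota_j:D_j\to F(\mathbf D)$ whose images generate $F(\mathbf D)$.

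The embeddings ensure that data annotated in one dimension behaves as it did before. A tuple $x$ denotes the conjunction $[x]=\iota_1(x_1)\cdots\iota_k(x_k)$, and a finite set $A$ of tuples denotes $[A]=\bigoplus_{a\in A}[a]$. Every element of $F(\mathbf D)$ has this form. We write

$$x\sqsubseteq_F A\quad\text{iff}\quad[x]\preceq[A].$$

This relation determines $F(\mathbf D)$ up to an isomorphism that respects the embeddings. Two rules *agree* on $\mathbf D$ if their relations coincide there.

### 3.3 The box product

A tuple $x$ *passes* a tuple $m$, which we call a *threshold*, if $x_j\not\preceq m_j$ for every $j$.

**Definition 3.2 (Box order).** We write $x\sqsubseteq A$ if every threshold passed by $x$ is passed by some member of $A$. We write $A\sqsubseteq B$ if $a\sqsubseteq B$ for all $a\in A$.

**Lemma 3.1.** *We have $x\sqsubseteq A$ iff, for every partition of $A$ into possibly empty parts $A_1,\dots,A_k$, there is a $j$ with $x_j\preceq\bigoplus_{a\in A_j}a_j$.*

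*Proof.* If a partition violates the condition, its $k$ sums form a threshold passed by $x$ and by no member of $A$. Conversely, given such a threshold $m$, put each $a\in A$ into a part $A_j$ with $a_j\preceq m_j$. This partition violates the condition. ∎

Finite sets of tuples form a commutative semiring under union and $AB=\{ab\mid a\in A,\ b\in B\}$, where tuples are multiplied coordinatewise. The *box product* $D_1\boxtimes\dots\boxtimes D_k$ is obtained by identifying $A$ and $B$ whenever $A\sqsubseteq B\sqsubseteq A$.

**Proposition 3.2.** *The box product is a combination rule, with relation $\sqsubseteq$. Homomorphisms of the components preserve this relation, and embeddings also reflect it. Up to canonical isomorphism, the product does not depend on the order or bracketing of its factors, and $\mathbf 2$ is a unit for it.*

*Proof.* By Definition 3.2, $\sqsubseteq$ is a preorder for which union is a join. By Lemma 3.1 and distributivity, $x\sqsubseteq A$ implies $xc\sqsubseteq A\{c\}$. So the identification is a congruence. The tuple $(\top,\dots,\top)$ is above every tuple and is not below $\emptyset$, so the quotient is a domain.

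Let $\iota_j(u)$ be the class of the tuple with $u$ in place $j$ and $\top$ elsewhere. This tuple passes $m$ iff $u\not\preceq m_j$ and $m_l\neq\top$ for all $l\ne j$. It follows that $\iota_j$ is an embedding. The images clearly generate the quotient, which also gives $D\boxtimes\mathbf 2\cong D$.

The claims on homomorphisms and embeddings follow from Lemma 3.1, and the definition is symmetric in the factors. For bracketing, split the coordinates into two blocks. A violating partition for the product of the two blocks divides $A$ into two parts, each of which has a violating partition within its own block. This is the same as a violating partition of $A$ into $k$ parts. ∎

### 3.4 Examples of compound domains

For the usual domains, the box product means what one would expect.

**Proposition 3.3.** *Suppose each $D_j$ consists of functions from a set $\Omega_j$ to a totally ordered domain, with pointwise operations. Then $x\sqsubseteq A$ iff, for all $\omega\in\prod_j\Omega_j$ such that no $x_j(\omega_j)$ is $\bot$, some $a\in A$ satisfies $x_j(\omega_j)\preceq a_j(\omega_j)$ for every $j$.*

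*Proof.* Given a violating partition, choose a point $\omega_j$ at which $x_j$ exceeds the $j$th sum. Then the condition fails at $\omega$. Conversely, if it fails at $\omega$, put each $a$ into a part $A_j$ with $a_j(\omega_j)\prec x_j(\omega_j)$. This partition is violating. ∎

This covers time, fuzzy degrees and Boolean provenance. In Example 3.1 it gives the degree $0.5$.

**Remark 3.1.** If the conjunction of $D_2$ is idempotent, we recover the equivalence of [1]. Indeed, $\overline A(z)$ is then the disjunctive normal form of a monotone Boolean function, evaluated in a distributive lattice. The conjunctive normal form of that function and Lemma 3.1 show that $y\preceq\overline A(z)$ iff $\langle z,y\rangle\sqsubseteq A$.

The obvious competitor is the *coproduct* of the domains, which is their tensor product as semilattices. It is a combination rule because it maps onto the box product. For two domains, the pairs below $A$ in the coproduct are obtained from $A$, and from the pairs containing $\bot$, by two kinds of step [8]: lowering a pair, and replacing two pairs that agree in one coordinate by their join. These steps can miss valid conclusions.

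**Example 3.2.** Consider cost functions on $[-1,1]$ that are minima of finitely many non-negative affine functions, with $\oplus=\min$ and $\otimes=+$. Put $\ell_c(s)=2+cs$. Four carriers offer a delivery, with a price that depends on one parameter and a delay that depends on another:

$$A=\{\langle\ell_1,\ell_2\rangle,\ \langle\ell_2,\ell_{-1}\rangle,\ \langle\ell_{-1},\ell_{-2}\rangle,\ \langle\ell_{-2},\ell_1\rangle\}.$$

All four sign patterns of slopes occur. So whatever the parameters are, some carrier has both price and delay at most $2$. Hence $\langle\ell_0,\ell_0\rangle\sqsubseteq A$.

The coproduct does not yield this. Its steps preserve the following invariant: a pair contains $\bot$, or its values at $0$ are at least $2$ and not both equal to $2$, or it coincides near $0$ with one of the four offers. The configuration is borrowed from the theory of biconvex sets [17].

## 4 Uniqueness of the combination

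### 4.1 Rules that can be implemented

A *presentation* of a domain is a surjection $\nu:\mathbb N\to D$ with $\nu(0)=\bot$ and $\nu(1)=\top$, together with computable functions on the *names* $n\in\mathbb N$ that realise $\oplus$, $\otimes$ and $\preceq$. A domain with a presentation is *computable*.

**Definition 4.1.** A combination rule $F$ is

- *black-box* if one deterministic algorithm decides $x\sqsubseteq_F A$ for all $\mathbf D$, treating values as opaque objects to which it can apply only the operations, constants and order tests of the components;
- *effective* if, for every sequence $(\mathbf D^p)_{p\in\mathbb N}$ with presentations computable uniformly in $p$, the relation $x\sqsubseteq_F A$ over $\mathbf D^p$ is decidable from $p$ and names for $x$ and $A$;
- *natural* if homomorphisms of the components preserve $\sqsubseteq_F$.

The first condition is the design goal of [1]. Every black-box rule is effective, and so is every rule decided by an algorithm that reads the programs of the components. Naturality is the compatibility with homomorphisms on which semiring provenance relies [5]. The box product has all three properties, by Lemma 3.1.

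**Theorem 4.1.** *Let $k\ge 2$ and let $F$ be a combination rule for $k$ domains.*

*(a) If $F$ is black-box, it agrees with the box product on all domains.*

*(b) If $F$ is effective, it agrees with the box product on all computable domains.*

*(c) If $F$ is natural and $\sqsubseteq_F$ is decidable for each fixed tuple of presented domains, then $F$ agrees with the box product on all computable domains.*

So a black-box rule is necessarily commutative, associative and natural. It must also draw the conclusion of Example 3.2.

### 4.2 Finite domains

The algebraic core of the theorem does not mention algorithms. Call a rule *modular* if embeddings between finite domains preserve and reflect $\sqsubseteq_F$. This says that a comparison does not change when unused values are added to a component.

**Theorem 4.2.** *Let $F$ be a modular rule, which need only be defined on finite domains. Over finite domains, $x\sqsubseteq A$ implies $x\sqsubseteq_F A$. If moreover $[(\varepsilon,\dots,\varepsilon)]\ne\bot$ in $F(T,\dots,T)$, then $F$ agrees with the box product on all finite domains.*

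A finite domain of the form $V^+$ embeds in one whose lattice is distributive, and there a box inequality can be checked atom by atom. The next lemma reduces the general case to this one. After extending the domain, we can cover any element by its idempotent power and by pieces that lie in subdomains of the form $V^+$.

**Lemma 4.3 (Colouring).** *Let $D$ be finite, let $u,u_1,\dots,u_n\in D$ with $n\geq0$, and let $e$ be the idempotent power of $u$. Call $I\subseteq\{1,\dots,n\}$ a* cover *if $u\preceq\bigoplus_{i\in I}u_i$. For some $N$, the domain $D$ embeds in a finite domain $D'$ that has, for each colour $s\in\{1,\dots,N\}$, elements $c_s,c_{s,1},\dots,c_{s,n}$ such that:*

1. *$u\preceq e\oplus c_1\oplus\dots\oplus c_N$;*
2. *$c_s\preceq\bigoplus_{i\in I}c_{s,i}$ for every cover $I$;*
3. *$c_{s,i}\preceq u_i$;*
4. *any two of these elements of the same colour, equal or not, have product $\bot$.*

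We adjoin these elements freely, and the difficulty is to show that $D$ does not collapse. Lemma 4.3 and Theorem 4.2 are proved in Sections A.1 and A.2. Section A.3 shows that an effective rule satisfies both hypotheses of Theorem 4.2, and deduces Theorem 4.1.

### 4.3 Combinations defined by postulates

One may try to design a combination by listing desirable properties, as is done in [1]. A *Horn postulate of width $n$* is an implication

$$\Phi\ \Longrightarrow\ [t]\preceq[t^1]\oplus\dots\oplus[t^n].$$

Here $t,t^1,\dots,t^n$ are tuples of semiring terms, with separate variables for each component, and $\Phi$ is a finite conjunction of inequalities between terms within components. A set of postulates *defines* the rule $F$ if $F(\mathbf D)$ is the quotient of the coproduct by the least congruence that makes all their instances true.

**Corollary 4.4.** *Let $F$ be a combination rule for two domains, defined by Horn postulates of bounded width. There are computable domains $D_1,D_2$ for which $\sqsubseteq_F$ is undecidable. In particular, this holds for the coproduct and for every rule defined by finitely many Horn postulates.*

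For such a pair, no computable normalising function exists. The proof is in Section A.4.

### 4.4 Discussion

1. The results concern rules that apply to all domains, or to all finite ones in Theorem 4.2. A particular pair may have several decidable combinations. For instance, the coproduct of two finite domains can be computed from their complete tables.
2. The interface is that of [1]. We make no uniqueness claim for constructions that require further operations, such as meets or residuals, or for semirings that are not annotation domains.
3. The pointwise product with $\iota_1(u)=\langle u,\top\rangle$ is not a combination rule, because this map does not preserve $\bot$.

## 5 Reasoning with many domains

We now measure the cost of many dimensions. Let $\Gamma$ be a non-empty finite set of finite domains. An instance of $\mathrm{Ent}(\Gamma)$ consists of a list $D_1,\dots,D_k$ of members of $\Gamma$, a ground graph $G$ annotated with tuples, a triple $\tau$ and a tuple $x$. A triple may occur in $G$ with several tuples. The question is whether $G\vdash\tau:[x]$ over $D_1\boxtimes\dots\boxtimes D_k$.

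**Theorem 5.1.** *The complexity of $\mathrm{Ent}(\Gamma)$ is as follows.*

| | every $\otimes$ in $\Gamma$ is idempotent | some $\otimes$ is not |
|---|---|---|
| **every order in $\Gamma$ is total** | in P | NP-complete |
| **some order is not** | coNP-complete | $\Pi_2^p$-complete |

*The lower bounds hold for graphs that consist of subclass triples.*

Incomparable values introduce a universal choice of threshold. A non-idempotent conjunction introduces an existential choice of derivation. The proof is in Section A.5.

## 6 Implementation Notes

A reasoner can store a compound annotation as a list of tuples. Sum is concatenation, product is pairwise multiplication, and comparison is the test of Lemma 3.1. No normalisation is needed for correctness.

The test examines up to $k^{|A|}$ partitions, but many cases are cheaper. To decide $\langle x,y\rangle\sqsubseteq\{\langle x_i,y_i\rangle\}_{i\le n}$, it suffices to check $y\preceq\bigoplus_{i\notin I}y_i$ for the maximal sets $I$ with $x\not\preceq\bigoplus_{i\in I}x_i$. If $D_1$ is totally ordered, there is at most one such set. If $D_1$ is the temporal domain, each has the form $\{i\mid\omega\notin x_i\}$ for a time point $\omega$ of $x$, and the number of these sets is linear in the number of endpoints. In both cases a comparison takes polynomially many operations, whatever $D_2$ is.

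## 7 Conclusion

Among constructions of a domain generated by copies of its components, the box product is the only one that can be implemented from the modules of those components. It applies to all annotation domains and does not depend on their order. For a fixed finite set of finite domains, two properties determine the cost of ground reasoning with many dimensions: whether the orders are total and whether the conjunctions are idempotent. We leave open the classification of rules that may also call meets or residuals.

## References

[1] A. Zimmermann, N. Lopes, A. Polleres, U. Straccia, A General Framework for Representing, Reasoning and Querying with Annotated Semantic Web Data, Journal of Web Semantics 11 (2012) 72–95; arXiv:1103.1255.

[2] O. Udrea, D. R. Recupero, V. S. Subrahmanian, Annotated RDF, ACM Transactions on Computational Logic 11 (2) (2010).

[3] U. Straccia, N. Lopes, G. Lukácsy, A. Polleres, A General Framework for Representing and Reasoning with Annotated Semantic Web Data, in: AAAI, 2010.

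[4] P. Buneman, E. Kostylev, Annotation Algebras for RDFS, in: SWPM, 2010.

[5] T. J. Green, G. Karvounarakis, V. Tannen, Provenance Semirings, in: PODS, 2007, pp. 31–40.

[6] E. V. Kostylev, P. Buneman, Combining Dependent Annotations for Relational Algebra, in: ICDT, 2012, pp. 196–207.

[7] P. Buneman, S. Vansummeren, Annotation and More Annotation: Some Problems Posed by (and to) Val Tannen, OASIcs 119 (2024) 4:1–4:8.

[8] G. Grätzer, F. Wehrung, A New Lattice Construction: The Box Product, Journal of Algebra 221 (1999); arXiv:math/0501418.

[9] G. N. Raney, Tight Galois Connections and Complete Distributivity, Transactions of the AMS 97 (1960).

[10] R. Wille, Tensorial Decomposition of Concept Lattices, Order 2 (1985).

[11] G. Grätzer, F. Wehrung, Flat Semilattices, Colloquium Mathematicum 79 (1999); arXiv:math/0501431.

[12] R. S. R. Myers, Representing Semilattices as Relations, arXiv:2007.10277 (2020).

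[13] E. Buffenoir, A New Perspective on the Tensor Product of Semi-lattices, arXiv:2306.16420 (2023).

[14] W. J. Blok, C. J. van Alten, The Finite Embeddability Property for Residuated Lattices, Pocrims and BCK-algebras, Algebra Universalis 48 (2002).

[15] S. Mazur, Computable Analysis, Rozprawy Matematyczne 33 (1963).

[16] S. Muñoz, J. Pérez, C. Gutiérrez, Minimal Deductive Systems for RDF, in: ESWC, 2007, pp. 53–67.

[17] R. J. Aumann, S. Hart, Bi-convexity and Bi-martingales, Israel Journal of Mathematics 54 (1986).

## Appendix A. Proofs of theorems and lemmas

### A.1 Proof of Lemma 4.3

**Construction.** Let $h=|D|$, $K=h^2$ and $N=K(h+1)$. Regard $c_s$ and $c_{s,i}$ as indeterminates, called *tokens*, with values $\mathrm{val}(c_s)=u$ and $\mathrm{val}(c_{s,i})=u_i$. Throughout, $W$ denotes a set of tokens of pairwise different colours, and $\mathrm{val}(W)$ is the product of their values.

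Let $P$ be the polynomial semiring over $D$ in the tokens, with every monomial that has two factors of one colour set to $\bot$. Its elements are the formal sums $\bigoplus_W d_WW$ with $d_W\in D$, so $P$ is finite. Let $D'$ be the quotient of $P$ by the least congruence that enforces inequalities 1–3 of the lemma and $\gamma\preceq\top$ for every token $\gamma$. Then $\top$ is the greatest element of $D'$, and conditions 1–4 hold. It remains to show that $D\to D'$ is injective.

**A separating map.** Fix $x,m\in D$ with $x\not\preceq m$. We show that they remain distinct in $D'$.

For $z\in D$, let $r(z)\le h$ be the number of elements $\preceq z$. A token $\gamma$ is *$z$-neutral* if $(z:\mathrm{val}(\gamma))=z$. Say that $z$ is *admissible* for $W$ if

- $m\preceq z$,
- $W$ contains at most $K\,r(z)$ tokens that are $z$-neutral, and
- $|W|\le K\,r(z)+K$.

Since $r$ is strictly monotone, we have:

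(†) If $z$ is admissible for $W$ and $z\prec z'$, then $z'$ is admissible for every $W'$ with $|W'|\le|W|$.

A monomial $dW$ *survives* if $d\,\mathrm{val}(W)\not\preceq z$ for some $z$ admissible for $W$. We call such a $z$ a *witness*. Define $\sigma:P\to\{0,1\}$ by $\sigma(\bigoplus_W d_WW)=1$ iff some $d_WW$ survives. Admissibility does not depend on the coefficient $d$. Hence $\sigma(p\oplus q)=\max(\sigma(p),\sigma(q))$ and $\sigma(\bot)=0$. Also $\sigma(x)=1$, with witness $m$, while $\sigma(m)=0$.

The relation "$\sigma(\mu p)=\sigma(\mu q)$ for all $\mu\in P$" is a congruence that separates $x$ from $m$. It therefore suffices to prove the following for each imposed inequality $p\preceq q$ and each monomial $\mu=dW$: *if $\mu p$ survives, then $\sigma(\mu q)=1$.* Put $v=d\,\mathrm{val}(W)$.

**The inequalities $\gamma\preceq\top$ and $c_{s,i}\preceq u_i$.** Passing from $\mu p$ to $\mu q$ removes a token and does not lower the product of the coefficient and the token values. The same witness works.

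**The inequality $c_s\preceq\bigoplus_{i\in I}c_{s,i}$.** Let $z$ be a witness for $\mu c_s$. Then $W$ has no token of colour $s$, and $vu\not\preceq z$. As $I$ is a cover, $vu_i\not\preceq z$ for some $i\in I$.

Replacing $c_s$ by $c_{s,i}$ keeps the number of tokens. So $z$ is a witness for $\mu c_{s,i}$, except possibly when $c_{s,i}$ is $z$-neutral and $c_s$ is not. In that case put $z'=(z:u)$. Then $z\prec z'$, so $z'$ is admissible for $W\cup\{c_{s,i}\}$ by (†). If $vu_i\preceq z'$, then $vuu_i\preceq z$, and thus $vu\preceq(z:u_i)=z$, a contradiction. Hence $z'$ is a witness.

**The inequality $u\preceq e\oplus\bigoplus_sc_s$.** Let $z$ be a witness for $\mu u$. By (†), we may take $z$ maximal subject to $vu\not\preceq z$.

Suppose first that $(z:u)=z$. As $e$ is a power of $u$, also $(z:e)=z$. Since $v\not\preceq z$, we get $ve\not\preceq z$, and $\mu e$ survives.

Suppose now that $(z:u)\neq z$. If at least $h$ tokens of $W$ have the same value $w$, then $vuw=vu$, so $vu\not\preceq(z:w)$. Maximality of $z$ gives $(z:w)=z$, so these tokens are $z$-neutral. Consequently, at most $h(h-1)<K$ tokens of $W$ are not $z$-neutral, and

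$$|W|<K\,r(z)+K\le N.$$

Some colour $s$ is therefore missing from $W$. Since $c_s$ is not $z$-neutral, $z$ is admissible for $W\cup\{c_s\}$. Thus $\mu c_s$ survives. ∎

### A.2 Proof of Theorem 4.2

**Every box inequality holds in $F$.** We prove by induction on $j$ that $x\sqsubseteq A$ implies $x\sqsubseteq_FA$ whenever all coordinates after the $j$th equal $\top$, both in $x$ and in the members of $A$. For $j=0$, the hypothesis forces $A=\{x\}$.

Let $j\geq1$ and $A=\{a^1,\dots,a^n\}$. Put $u=x_j$ and $u_i=a^i_j$, and define covers as in Lemma 4.3. Let $y$ and $b^i$ be $x$ and $a^i$ with the $j$th coordinate replaced by $\top$.

If $I$ is not a cover, then $y\sqsubseteq\{b^i\mid i\notin I\}$. To see this, let $y$ pass $m$, and replace $m_j$ by $\bigoplus_{i\in I}u_i$. The new threshold is passed by $x$, hence by some $a^i$. Then $i\notin I$, and $b^i$ passes $m$. The induction hypothesis now gives

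$$[y]\preceq\bigoplus_{i\notin I}[b^i]\qquad\text{whenever } I\text{ is not a cover.}\tag{A.1}$$

In place $j$, these tuples use only the subdomain $\mathbf 2$. By modularity, (A.1) remains true when $D_j$ is replaced by any finite domain $E$.

For $w,w_1,\dots,w_n\in E$, say that $(w_i)$ *dominates* $w$ if

$$\iota_j(w)[y]\preceq\bigoplus_{i}\iota_j(w_i)[b^i]$$

holds in the combination that has $E$ in place $j$. By modularity, embeddings of $E$ preserve and reflect domination. The dominated elements are closed downwards and under sums, and raising the $w_i$ preserves domination. From (A.1) we obtain:

(‡) If $\{i\mid w\not\preceq w_i\}$ is not a cover, then $(w_i)$ dominates $w$.

We must show that $(u_i)$ dominates $u$. Pass to the extension $D'$ of $D_j$ given by Lemma 4.3. By conditions 1 and 3, it suffices to show that $(u_i)$ dominates $e$, and that $(c_{s,i})_i$ dominates $c_s$ for each $s$.

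Since $e$ is idempotent and $e\preceq u$, we have

$$e\preceq\bigotimes_{I\text{ a cover}}\ \bigoplus_{i\in I}u_i.$$

The right side expands into products $w=\bigotimes_Iu_{i(I)}$ with $i(I)\in I$. The set $\{i\mid w\not\preceq u_i\}$ omits an element of every cover, so it is not a cover. By (‡), each such $w$ is dominated, and hence so is $e$.

Now fix $s$. Let $V$ be the set of all sums, including the empty one, of the elements $c_s,c_{s,1},\dots,c_{s,n}$. By condition 4, $V\cup\{\top\}$ is a subdomain of $D'$ isomorphic to $V^+$. The map

$$\varphi(w)=\{v\in V\mid w\not\preceq v\}\qquad(w\in V)$$

is injective, sends $\bot$ to $\emptyset$ and sends joins to unions. It therefore extends to an embedding $V^+\to(2^V)^+$.

The set $\varphi(c_s)$ is the union of the singletons $\{v\}$ with $c_s\not\preceq v$. For each of these,

$$\{i\mid\{v\}\not\subseteq\varphi(c_{s,i})\}=\{i\mid c_{s,i}\preceq v\}.$$

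This set is not a cover, since otherwise condition 2 would give $c_s\preceq v$. By (‡), $(\varphi(c_{s,i}))_i$ dominates each singleton, and hence dominates $\varphi(c_s)$. Modularity carries this back to $V^+$, and from there to $D'$. The induction is complete.

**No other inequality holds.** For a finite domain $D$ and $m\in D$, let $D[m]$ consist of the pairs $(u,v)$ with $u\oplus m\preceq v$. Add pairs coordinatewise, and multiply them by

$$(u,v)(u',v')=(uu',\ uv'\oplus u'v\oplus m).$$

Multiples of $m$ are absorbed by $m$. So the second coordinate of a triple product is $uu'v''\oplus uv'u''\oplus vu'u''\oplus m$ under either bracketing, and the remaining laws are immediate. Thus $D[m]$ is a finite domain with bottom $(\bot,m)$ and top $(\top,\top)$.

The map $u\mapsto(u,u\oplus m)$ embeds $D$ in $D[m]$. The element $\delta=(\bot,\top)$ has square zero. For $u\in D$, the product $\delta u=(\bot,u\oplus m)$ is zero iff $u\preceq m$.

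Suppose that $x\sqsubseteq_FA$, although some threshold $m$ is passed by $x$ and by no member of $A$. Extend each $D_j$ to $D_j[m_j]$, with its element $\delta_j$. Multiply $[x]\preceq[A]$ by $[(\delta_1,\dots,\delta_k)]$. Every member of $A$ acquires a zero coordinate, so

$$[(\delta_1x_1,\dots,\delta_kx_k)]=\bot.$$

Each $\delta_jx_j$ is non-zero and has square zero, so it generates a copy of $T$. Modularity gives $[(\varepsilon,\dots,\varepsilon)]=\bot$ in $F(T,\dots,T)$, contrary to the hypothesis. ∎

### A.3 Proof of Theorem 4.1

The first lemma is the argument of [14], specialised to domains.

**Lemma A.1.** *Let $X$ be a finite subset of a domain, containing $\bot$ and $\top$. The subdomain generated by $X$ has a homomorphism onto a finite domain that reflects the order on $X$.*

*Proof.* For $\alpha\in\mathbb N^X$, let $X^\alpha$ be the corresponding product of powers of members of $X$. Every element $v$ of the subdomain is a finite sum of such monomials. Define its *type* to be the family

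$$U_z(v)=\{\alpha\mid vX^\alpha\preceq z\}\qquad(z\in X).$$

We have $U_z(v\oplus w)=U_z(v)\cap U_z(w)$ and $U_z(vX^\beta)=\{\alpha\mid\alpha+\beta\in U_z(v)\}$. So equality of types is a congruence.

Each $U_z(\top)$ is upward closed and has finitely many minimal elements, by Dickson's lemma. Let $b$ bound all their entries. The type of $X^\beta$ depends only on $\beta$ truncated at $b$. Thus monomials have finitely many types, and so do their sums.

Finally, if $v,z\in X$ and $v\oplus z$ has the type of $z$, then $0\in U_z(v\oplus z)$, so $v\preceq z$. ∎

Let $D$ be a presented domain and put $X_t=\{\nu(0),\dots,\nu(t)\}$. An *approximation* of $D$ is a computable sequence $(D^t,f^t)_{t\ge1}$ of the following kind. Each $D^t$ is a finite domain given by its tables. The map $f^t$ into $D^t$ is defined on $X_t$ and on the sums and products of two members of $X_t$. It preserves these sums and products and both constants, and it preserves and reflects the order on $X_t$.

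By Lemma A.1 and exhaustive search, every presented domain has an approximation.

**Lemma A.2 (Continuity).** *Let $F$ be effective. Fix approximations of presented domains $D_1,\dots,D_k$, a tuple $x$ and a finite set $A$ of tuples. For all sufficiently large $t$, we have $x\sqsubseteq_FA$ over $\mathbf D$ iff $f^t(x)\sqsubseteq_Ff^t(A)$ over $\mathbf D^t$.*

*Proof.* Present $D_j^t$ as follows. The names $0,\dots,t$, and the names that the operations of $D_j$ return on pairs of them, denote the $f_j^t$-images of their old values. The remaining names enumerate $D_j^t$. On arguments at most $t$, the operations return the same names as in $D_j$. On other arguments they are computed from the tables. These presentations are computable uniformly in $t$. Their operations and order tests coincide with those of $\mathbf D$ on names at most $t$.

Fix names for the entries of $x$ and $A$. Let $S$ be the set of $t\geq1$, at least as large as these names, for which the answers over $\mathbf D^t$ and $\mathbf D$ differ. As $F$ is effective, $S$ is decidable. Suppose that it is infinite.

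For a Turing machine $p$, let $\mathbf E^p=\mathbf D$ if $p$ never halts. Otherwise let $\mathbf E^p=\mathbf D^t$, where $t$ is the least member of $S$ that exceeds the halting time.

This sequence is uniformly computable. To evaluate an operation or a test on names at most $s$, run $p$ for $s$ steps. If it has halted, compute $t$ and use $\mathbf D^t$. If not, use $\mathbf D$. This is correct even if $p$ halts later, because then $t>s$.

The answer to our fixed comparison over $\mathbf E^p$ differs from the answer over $\mathbf D$ exactly when $p$ halts. Effectiveness of $F$ thus decides the halting problem, a contradiction. ∎

**Lemma A.3.** *An effective rule is modular, and satisfies $[(\varepsilon,\dots,\varepsilon)]\neq\bot$ over $(T,\dots,T)$.*

*Proof.* An embedding of a finite domain $D$ in a finite domain $D'$ gives an approximation of $D$ with $D^t=D'$ for all $t$. So Lemma A.2 yields modularity.

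For the second claim, note that $[x]=\bot$ is the comparison $x\sqsubseteq_F\emptyset$. We proceed in three steps.

First, consider the four-element Boolean algebra with atoms $p$ and $q$. In its $k$-fold combination,

$$\bigotimes_j\big(\iota_j(p)\oplus\iota_j(q)\big)=\top\ne\bot.$$

So some tuple of atoms denotes a non-zero element. Exchanging the atoms is an automorphism, so modularity gives $[(p,\dots,p)]\ne\bot$. An idempotent $w\notin\{\bot,\top\}$ of any finite domain generates a copy of $\{\bot,p,\top\}$. Hence $[(w,\dots,w)]\neq\bot$ as well.

Second, let $C$ be the domain $\top=g^0\succ g\succ g^2\succ\dots\succ\bot$, in which the name $n\geq1$ denotes $g^{n-1}$. It has two approximations on the sets $\{g^0,\dots,g^{2t},\bot\}$. In the first, all higher powers of $g$ equal $g^{2t}$. In the second, they equal $\bot$. In the first approximation, $g$ lies above the idempotent $g^{2t}$, so $[(g,\dots,g)]\neq\bot$ for every $t$. By Lemma A.2, the same holds for $C$. By Lemma A.2 again, it holds for some member $C'$ of the second approximation.

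Third, apply Lemma 4.3 to $C'$ with $u=g$ and $n=0$. Here $e=\bot$, so in a finite extension we have $g\preceq\bigoplus_sc_s$ with $c_s^2=\bot$. Expanding $[(g,\dots,g)]$ shows that some $[(c_{s_1},\dots,c_{s_k})]$ is not $\bot$. Each of its entries is non-zero, and so generates a copy of $T$. Modularity completes the proof. ∎

**Proof of (b).** By Lemma A.3 and Theorem 4.2, $F$ agrees with the box product on finite domains. Given presented domains, $x$ and $A$, choose approximations. For large $t$,

$$x\sqsubseteq_FA\iff f^t(x)\sqsubseteq_Ff^t(A)\iff f^t(x)\sqsubseteq f^t(A)\iff x\sqsubseteq A.$$

The first equivalence is Lemma A.2. The last follows from Lemma 3.1 once the entries of $x$ and all partial sums of entries of $A$ have names at most $t$. ∎

**Proof of (a).** A black-box rule is effective, so by (b) it agrees with the box product on finite domains. Run its algorithm on $x$ and $A$ over arbitrary domains. Let $X_j$ contain the constants, $x_j$, all sums of $j$th entries of members of $A$, and the finitely many values of $D_j$ that occur in the run.

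Let $f_j$ be the homomorphism given by Lemma A.1 for $X_j$. On input $f(x)$ and $f(A)$, the algorithm receives the same answer to every test, and so gives the same output. The test of Lemma 3.1 is unchanged too. The three equivalences above therefore hold with $f$ in place of $f^t$. ∎

**Proof of (c).** We show that $F$ is effective.

Every domain has a homomorphism to $\mathbf 2$. Indeed, by Zorn's lemma there is a maximal set $M$ that contains $\bot$, omits $\top$, and is closed downwards and under $\oplus$. If $u,v\notin M$, then $u\oplus m=v\oplus m=\top$ for some $m\in M$. Hence $uv\oplus m=\top$, and $uv\notin M$. So the indicator of the complement of $M$ is a homomorphism.

Let $(\mathbf D^p)$ be uniformly computable. Let $U_j$ be the union of the increasing chain of domains $D_j^0\boxtimes\dots\boxtimes D_j^n$ for $n\in\mathbb N$. Its elements are named by finite sets of finite sequences of names, padded with $\top$. By Lemma 3.1 this gives a presentation. The embeddings $D_j^p\to U_j$ are computable uniformly in $p$.

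Each of these embeddings has a left inverse, which need not be computable: keep the factor $D_j^p$, map every other factor to $\mathbf 2$, and apply Proposition 3.2. By naturality, a comparison holds over $\mathbf D^p$ iff its image holds over $(U_1,\dots,U_k)$. The latter relation is decidable by hypothesis. So $F$ is effective, and (b) applies. ∎

### A.4 Proof of Corollary 4.4

Homomorphisms send instances of postulates to instances, so $F$ is natural. Suppose that $\sqsubseteq_F$ is decidable for every pair of presented domains. By Theorem 4.1(c), $F$ agrees with the box product on finite domains. In particular, its postulates hold in those box products.

Choose $r\ge3$ greater than all the widths, and let $R=\{1,\dots,2r-1\}$. Let $V$ be the lattice, under inclusion, consisting of $R$ and its subsets of size less than $r$. Take $D_1=D_2=V^+$ and

$$A=\{\langle\{i\},\{i\}\rangle\mid i\in R\}.$$

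Every partition of $A$ into two parts has a part of size at least $r$. Hence $\langle R,R\rangle\sqsubseteq A$.

Let $\mathrm{cl}(B)$ be the closure of a set $B$ of pairs under the inferences "from $B'$ infer $x$", where $x\sqsubseteq B'$ and $|B'|<r$. Multiplying such an inference by a pair gives another one. So equality of closures is a congruence on finite sets of pairs. Its quotient satisfies the postulates. It also receives homomorphisms from $D_1$ and $D_2$, since this requires only inferences with at most two premises. Therefore $F(D_1,D_2)$ maps onto it, and $x\sqsubseteq_FA$ implies $x\in\mathrm{cl}(A)$.

We claim that $\mathrm{cl}(A)$ consists only of $A$ and the pairs containing $\bot$. The latter pass no threshold, so they are useless as premises. Suppose that

$$\langle x,y\rangle\sqsubseteq\{\langle\{i\},\{i\}\rangle\mid i\in S\},$$

where $|S|<r$ and $x,y\ne\bot$. The two partitions with an empty part show that $x,y\subseteq S$. If $i\in x$, consider the partition whose second part contains only the $i$th pair. As $x\not\subseteq S\setminus\{i\}$, it forces $y=\{i\}$. This holds for every $i\in x$, so $x=y=\{i\}$, which proves the claim.

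Thus $\langle R,R\rangle\not\sqsubseteq_FA$, a contradiction. ∎

### A.5 Proof of Theorem 5.1

The value of a derivation is given by a single tuple, and there are finitely many tuples. So $G\vdash\tau:[x]$ iff every threshold passed by $x$ is passed by the value of some derivation of $\tau$. If $x$ contains $\bot$, this holds trivially, and we exclude that case.

**Upper bounds.** It suffices to consider thresholds in which each $m_j$ is maximal subject to $x_j\not\preceq m_j$. If all orders are total, there is just one. Otherwise we choose one universally. It remains to test whether some derivation passes a given $m$. We show that this test is in P if all conjunctions are idempotent, and in NP in general.

Suppose that all conjunctions are idempotent. If $u,v\not\preceq m_j$, then maximality gives

$$x_j=x_j^2\preceq(u\oplus m_j)(v\oplus m_j)\preceq uv\oplus m_j,$$

so $uv\not\preceq m_j$. Thus a derivation passes $m$ iff all its leaves do. We delete the other members of $G$ and compute the classical closure.

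In general, let $h$ bound the sizes of the domains in $\Gamma$. Guess for each member of $G$ a budget in $\{0,\dots,h\}$ for its number of uses, where $h$ means unlimited. Check that the product of the annotations, raised to their budgets, passes $m$. Since powers stabilise at $h$, a passing derivation exists iff there is a derivation within some such budgets.

Such a derivation has a short certificate. Let $H$ be the classical closure of the unlimited triples. Replace each maximal subtree that has no limited leaf by its root, which lies in $H$. There are at most $h|G|$ limited leaves, so the paths to them branch at no more than $h|G|$ nodes. Along each unbranched stretch of these paths, cut out repetitions of a triple. The remaining tree has polynomial size and can be checked in polynomial time.

**Lower bounds.** We use two kinds of coordinate.

- If some domain has incomparable values $u,v$, a *choice coordinate* uses that domain and has $x_j=u\oplus v$. Every threshold passed by $x$ lets at least one of $u,v$ pass in this coordinate. The value $m_j=v$ lets only $u$ pass, and $m_j=u$ lets only $v$ pass.
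- If some domain has an element $w$ with $w^2\prec w$, a *conflict coordinate* uses that domain and has $x_j=w$. The values $\top$ and $w$ always pass, whereas $w^2$ fails for $m_j=w^2$.

Suppose both kinds are available. Take a formula $\forall\bar p\,\exists\bar q\,\psi$ with $\psi$ in conjunctive normal form. Deciding its truth is $\Pi_2^p$-complete. Build a chain of classes $C_0,\dots,C_n$, with one step for each universal variable and one for each clause. A step consists of annotated copies of $(C_{i-1},\mathsf{sc},C_i)$, which we call edges. The step for a variable $p$ has two edges, labelled $p$ and $\neg p$. The step for a clause has one edge for each of its literals.

Each universal variable receives a choice coordinate, in which its two edges have the values $u$ and $v$. Each pair of edges with complementary labels receives a conflict coordinate, in which both edges have the value $w$. All other entries are $\top$.

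A derivation of $(C_0,\mathsf{sc},C_n)$ selects exactly one edge from every step. If the formula is true, then for each threshold we choose an assignment of $\bar p$ that passes the choice coordinates, extend it to satisfy $\psi$, and select true literals. This derivation passes. Conversely, for each assignment of $\bar p$ there is a threshold that forces this assignment and has $w^2$ in all conflict coordinates. A derivation that passes it selects consistent literals, so the assignment extends to one satisfying $\psi$. This proves $\Pi_2^p$-hardness.

Without universal variables, the same reduction uses only conflict coordinates and proves NP-hardness.

Finally, suppose choice coordinates are available, and take a formula in disjunctive normal form with consistent terms. Use one choice coordinate per variable. Annotate a single subclass triple with one tuple per term, with entry $u$ for a positive occurrence of the variable, $v$ for a negative occurrence, and $\top$ otherwise. The triple is derivable with annotation $[x]$ iff the formula is a tautology. This proves coNP-hardness. ∎
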